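\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}
\title{A Short Proof of the Cost Bounds for Multi-User\\
Linearly-Separable Distributed Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the problem in which $N$ servers deliver to $K$ users linear
combinations of $L\le q^K$ subfunctions over a fixed field of size $q$. A
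scheme is a factorization $\bF=\bD\bE$ of the demand matrix. Its normalized
computation cost $\gamma$ and communication cost $\delta$ measure the
densities of $\bE$ and $\bD$. For large $N$, with $K/N$ fixed in $(0,1)$, the
main theorem of Khalesi and Elia places the optimal $\gamma$ between
$H_q^{-1}(\log_q(L)/N)$ and $H_q^{-1}(K/N)$, with $\delta$ of order
$\sqrt{\log_q N}/N$.

We give a short self-contained proof, which needs no existence theorem for
covering codes and no iterative construction. A collision count gives a small
matrix that is good for the average syndrome. A single shift, shared by many
copies of this matrix, then handles every syndrome. The proof reaches the upper
bound, up to $o(1)$, with $\delta\le n/N$ for any $n\to\infty$. When
$L/N\to\infty$, we also show that this bound is the asymptotic optimum for the
worst-case demand. Hence, in that regime, every worst-case achievable $\gamma$
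is attained up to $o(1)$ with such a $\delta$. We show that the analogous
statement for individual demand matrices is false.
\end{abstract}

\begin{IEEEkeywords}
Distributed computing, linearly separable functions, sparse matrix
factorization, covering codes, extended direct sum.
\end{IEEEkeywords}

\section{Introduction}
A distributed system can often save communication by repeating computations at
several servers. For linearly-separable functions, this tradeoff has been
studied with one user~\cite{WSJC} and with many users~\cite{KE,KEtess,NPME}. Our
subject is the main theorem of Khalesi and Elia~\cite[Theorem~3]{KE}, which also
contains their Theorem~2.

\paragraph{The setting and the theorem}
Each of $K$ users wants a linear combination of $L$ subfunctions, and the
coefficients form a $K\times L$ matrix $\bF$ over a field of size $q$. Each of
$N$ servers computes some subfunctions and sends one combination of them to some
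users. The computation cost $\gamma$ is the largest fraction of the servers that
compute the same subfunction. The communication cost $\delta$ is the fraction of
the server--user links in use.

The theorem concerns large $N$, with $K/N$ and $\log_q(L)/N$ held
fixed~\cite[Fig.~4]{KE}. It says that the optimal $\gamma$ lies between
$H_q^{-1}(\log_q(L)/N)$ and $H_q^{-1}(K/N)$, where $H_q$ is the $q$-ary entropy
function. It also says that any achievable
$\gamma\le\min\{(\sqrt5-1)/2,\,1-1/q\}$ can be had with $\delta$ of order
$\sqrt{\log_q N}/N$.

\paragraph{Brief summary of the earlier arguments}
The difficulty is to find a sparse $K\times N$ matrix under which every vector
has a preimage of low weight. This is a sparse parity-check matrix of a covering
code. The proof in~\cite{KE} extends a theorem of Blinovskii~\cite{Bli} to
partial coverings, and then takes a direct sum over an ensemble of short codes.
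A shortcut is to repeat a single short covering code along the diagonal, but
this leaves the work to the theorem that such a code exists.

The proofs of that theorem known to us enlarge a code step by step until no word
is left uncovered. Cohen~\cite{Coh} does this greedily for $q=2$. Cohen and
Frankl~\cite{CF} treat general $q$, with two phases that need different
estimates. Blinovskii~\cite{Bli} and Potukuchi and Zhang~\cite{PZ} first cover
most words by a second-moment argument, and then repeatedly square the uncovered
fraction. Li, Shangguan and Wei~\cite{LSW} recently followed the same plan for
generalized covering radii.

\paragraph{Brief summary of the present argument}
We omit the enlargement altogether, because the short code does not have to be a
covering code. It is enough that its coset leaders are light \emph{on average},
which follows from the Cauchy--Schwarz inequality. The direct sum is needed for
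sparsity anyway, and it can also pass from the average to the worst case. We add
a few columns that shift the syndromes of all blocks by one common vector. A
uniform shift makes the syndrome of each block uniform, so some shift is as good
as the average.

Both ingredients are classical. The first is the collision count behind the
leftover hash lemma~\cite{ILL}, and is a form of the second-moment step just
mentioned. The second is a parity-check version of the extended direct sum of
Graham and Sloane~\cite{GS}. Our contribution is to observe that the two
together give the theorem, with nothing else needed to complete the covering.
The argument is the same for all $q$. The saving is largest for $q>2$, since the
binary greedy argument is already brief.

\paragraph{Highlights of contributions}
Let $q$ be fixed, let $K/N$ tend to a limit in $(0,1)$, and let $L\le q^K$.
\begin{itemize}
\item Theorem~\ref{thm:main} proves both bounds on the worst-case optimal
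$\gamma$. The upper bound is reached, up to $o(1)$, by one decoding matrix that
serves all demands. The number of symbols received per user may grow to infinity
arbitrarily slowly, and the restriction involving $(\sqrt5-1)/2$ disappears.
\item If $L/N\to\infty$, which holds in the regime of~\cite{KE}, the same
theorem shows that the upper bound is asymptotically tight in the worst case.
This gives the clause about \emph{any} achievable $\gamma$.
\item Proposition~\ref{prop:instance} shows that this clause fails if
achievability refers to one particular $\bF$.
\end{itemize}

\subsection{Paper Organization}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:single} proves the
two lemmas, states the theorem and discusses its scope.
Section~\ref{sec:multi} treats multiple shots, and Section~\ref{sec:concl}
concludes. Appendices~\ref{app:conv} and~\ref{app:ach} finish the proof of the
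theorem, and Appendix~\ref{app:var} holds two auxiliary proofs.

\noindent\textbf{Notations:}
The field with $q$ elements is $\F$, and $\omega(\cdot)$ counts the nonzero
entries of a vector or matrix. We write $V_q(n,r)$ for the number of
$\bx\in\F^n$ with $\omega(\bx)\le r$. On $[0,1-1/q]$ we put
\[
H_q(x)=x\log_q(q-1)-x\log_q x-(1-x)\log_q(1-x),
\]
and $H_q^{-1}$ is the inverse of this increasing function. For $x>1-1/q$ we set
$H_q(x)=1$. We use the standard estimates
\begin{align}
V_q(n,\rho n)&\le q^{nH_q(\rho)} && (0\le\rho\le1),\label{eq:volup}\\
V_q(n,r)&\ge q^{nH_q(r/n)}/(n+1) && (r\in\mathbb{Z},\ 0\le r/n\le 1-1/q),
\label{eq:vollow}
\end{align}
whose proof is recalled in Appendix~\ref{app:var}. Constants in $O(\cdot)$
depend only on $q$ and the limit of $K/N$.

\section{System Model and Problem Formulation}\label{sec:model}
We use the single-shot model of~\cite{KE}, with $K\le N$ and $1\le L\le q^K$.

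\subsection{Phases}
Let $W_1,\dots,W_L\in\F$ be the values of the subfunctions. User $u$ first
requests $\sum_\ell\bF(u,\ell)W_\ell$. A master then chooses
$\bE\in\F^{N\times L}$ and $\bD\in\F^{K\times N}$. Server $j$ computes those
$W_\ell$ with $\bE(j,\ell)\ne0$, and sends $z_j=\sum_\ell\bE(j,\ell)W_\ell$ to
those users $u$ with $\bD(u,j)\neq0$. Finally, user $u$ outputs
$\sum_j\bD(u,j)z_j$. The outputs are correct for all values of the subfunctions
exactly when
\[
\bD\bE=\bF,
\]
and we then call $(\bD,\bE)$ a \emph{scheme} for $\bF$.

\subsection{Computation and Communication Costs}
The costs of a scheme are\footnote{In~\cite{KE} every server is also required to
be active, meaning that $\bE$ has no zero row. This changes nothing
asymptotically when $L\to\infty$. For each zero row of $\bE$, set the
corresponding column of $\bD$ to zero and put a single $1$ in that row, cycling
through the $L$ columns. The product is unchanged, $\delta$ does not grow, and
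$\gamma$ grows by at most $1/L+1/N$.}
\[
\gamma=\frac1N\max_{\ell}\omega(\bE(:,\ell)),\qquad
\delta=\frac{\omega(\bD)}{KN}.
\]
Let $\gamma^*(\bF)$ be the least $\gamma$ among the schemes for $\bF$. The
\emph{optimal computation cost} is
\[
\gamma^*=\max_{\bF\in\F^{K\times L}}\gamma^*(\bF).
\]
We call $\gamma$ \emph{achievable} if $\gamma\ge\gamma^*$, that is, if every
demand can be served at this cost. The schemes are allowed to depend on $\bF$ in
any way. The quantifier over $\bF$ is left implicit in~\cite{KE}, and we return
to it in Section~\ref{sec:discussion}.

\section{Computation and Communication Costs with a Single Shot}
\label{sec:single}

\subsection{From the Average Syndrome to Every Syndrome}
For a matrix $\bH\in\F^{k\times n}$ of rank $k$ and a syndrome $\bs\in\F^k$,
define
\[
w_{\bH}(\bs)=\min\{\omega(\bx):\bH\bx=\bs\},\qquad
\overline w_{\bH}=q^{-k}\sum_{\bs\in\F^k}w_{\bH}(\bs).
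\]

\begin{lemma}\label{lem:avg}
If $1\le k\le n$ and $V_q(n,r)\ge kq^k$, then some $k\times n$ matrix
$\bH=[\bI_k,\bA]$ has $\overline w_{\bH}\le r+1$.
\end{lemma}

\begin{proof}
Let $\mathcal B=\{\bx\in\F^n:\omega(\bx)\le r\}$ and $V=|\mathcal B|$, and
choose $\bA$ uniformly at random. Every $\bz\ne\mathbf0$ has
$\Pr(\bH\bz=\mathbf0)\le q^{-k}$. Indeed, $\bH\bz$ is uniform unless the last
$n-k$ entries of $\bz$ vanish, and in that case it is nonzero. So the expected
number of pairs $(\bx,\by)\in\mathcal B^2$ with $\bH\bx=\bH\by$ is at most
$V+V^2q^{-k}$. Fix an $\bH$ with at most this many pairs.

Let $\mathcal S=\bH\mathcal B$, and let $\nu(\bs)$ be the number of preimages of
$\bs$ in $\mathcal B$. By Cauchy--Schwarz,
\[
V^2=\Big(\sum_{\bs\in\mathcal S}\nu(\bs)\Big)^2
\le|\mathcal S|\sum_{\bs\in\mathcal S}\nu(\bs)^2
\le|\mathcal S|\,(V+V^2q^{-k}).
\]
Hence $|\mathcal S|/q^k\ge(1+q^k/V)^{-1}\ge1-1/k$. We have $w_{\bH}\le r$ on
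$\mathcal S$, and the identity block gives $w_{\bH}\le k$ everywhere. Therefore
$\overline w_{\bH}\le r+k\cdot(1/k)$.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $\bH\in\F^{k\times n}$ have rank $k$, and let
\[
\bD_0=\begin{bmatrix}
\bH&&&\bI_k\\
&\ddots&&\vdots\\
&&\bH&\bI_k
\end{bmatrix}\in\F^{mk\times(mn+k)}.
\]
Then every $\bs\in\F^{mk}$ equals $\bD_0\bx$ for some $\bx$ with
$\omega(\bx)\le m\overline w_{\bH}+k$.
\end{lemma}

\begin{proof}
Write $\bs=(\bs_1,\dots,\bs_m)$ with $\bs_i\in\F^k$. If $\bt\in\F^k$ is uniform,
then so is each $\bs_i-\bt$. Thus $\sum_i w_{\bH}(\bs_i-\bt)$ has mean
$m\overline w_{\bH}$, and we fix a $\bt$ for which the sum is at most its mean.
Take $\bx_i$ of least weight with $\bH\bx_i=\bs_i-\bt$, and put
$\bx=(\bx_1,\dots,\bx_m,\bt)$.
\end{proof}

For a simple example, take $q=2$ and $\bH=[1]$. The direct sum $\bI_m$ needs
weight $m$ for the all-ones syndrome. With one shared column, weight $m/2+1$ is
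enough for every syndrome.

\subsection{Joint Bounds on the Computation and Communication Costs}

\begin{theorem}\label{thm:main}
Fix a prime power $q$ and $R\in(0,1)$. Let $N\to\infty$ with $K/N\to R$ and
$1\le L\le q^K$.
\begin{enumerate}
\item[(i)] Every $\bF$ with distinct columns satisfies
\[
\gamma^*\ge\gamma^*(\bF)\ge H_q^{-1}\Big(\frac{\log_q L}{N}\Big).
\]
\item[(ii)] Let $n=n(N)\le\sqrt N$ be any integer sequence tending to infinity.
For all large $N$ there is a matrix $\bD\in\F^{K\times N}$, with at most $n$
nonzero entries in each row, such that every $\bF$ has a scheme $(\bD,\bE)$ with
\[
\gamma\le H_q^{-1}\Big(\frac KN\Big)+O\Big(\frac{\log n}{n}\Big),
\qquad \delta\le\frac nN .
\]
\item[(iii)] If $L/N\to\infty$, then $\gamma^*=H_q^{-1}(K/N)+o(1)$. In this case
the matrix in (ii) attains every achievable computation cost, up to an additive
$o(1)$.
\end{enumerate}
\end{theorem}

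\begin{proof}
Parts (i) and (iii) are counting arguments, given in Appendix~\ref{app:conv}.
For (ii), we put the matrix of Lemma~\ref{lem:avg} into Lemma~\ref{lem:shift},
with $m\approx N/n$, $k\approx Rn$ and $r\approx nH_q^{-1}(R)$. The rounding is
done in Appendix~\ref{app:ach}.
\end{proof}

\subsection{Discussion of the Results}\label{sec:discussion}
Take $n=\lfloor\sqrt{\log_q N}\rfloor$. Parts (i) and (ii) give the interval
of~\cite[Theorems~2 and~3]{KE}, together with $\delta\le\sqrt{\log_q N}/N$. If
$\log_q(L)/N$ is a positive constant, then $L/N\to\infty$, and part (iii) gives
this communication cost for any achievable $\gamma$. This is the main theorem
of~\cite{KE}.

Three conventions are involved. First, the interval includes its endpoints and
holds up to $o(1)$, as in~\cite{KE}, where the endpoints meet at $L=q^K$.
Second, we read the relation $\delta\doteq\sqrt{\log_q N}/N$ of~\cite{KE} as an
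achievable order, which is what is derived there. It cannot be a lower bound,
because (ii) allows smaller $n$. Third, $K=N$ must be excluded. If $K=N$ and
$\bF$ lists all $q^K$ vectors, then $\bD$ is invertible, so $\bE$ also lists all
vectors and $\gamma=1>H_q^{-1}(1)$.

The clause about any achievable $\gamma$ does need an assumption on $L$. For
$L=N$, the scheme $(\bF,\bI_N)$ has $\gamma=1/N$. Yet inequality~\eqref{eq:count}
below shows that serving all demands with $\delta\to0$ forces
$\gamma\ge H_q^{-1}(R)-o(1)$. The clause also needs the worst case over $\bF$,
even when $L$ is exponential in $N$.

\begin{proposition}\label{prop:instance}
Let $K/N\to R\in(0,1)$. Fix $0<\varepsilon<1-1/q$, $0<\lambda<RH_q(\varepsilon)$,
and a sequence $\delta_N\to0$. For large $N$ and $N\le L\le q^{\lambda N}$, some
$\bF$ with $L$ distinct columns has $\gamma^*(\bF)\le\varepsilon$, although all
of its schemes with $\delta\le\delta_N$ have $\gamma\ge H_q^{-1}(R)-o(1)$.
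\end{proposition}

\begin{proof}
See Appendix~\ref{app:var}.
\end{proof}

\section{Multi-Shot Communications}\label{sec:multi}
If each server transmits $T$ times, then $\bD$ has $NT$ columns and $\bE$ has
$NT$ rows, one for each server and time slot. The reduction used
for~\cite[Theorem~4]{KE} applies unchanged.

\begin{corollary}
Fix $q$ and $T$, and let $K/(NT)$ tend to a limit in $(0,1)$. For $n$ as in
Theorem~\ref{thm:main}(ii), every demand can be served with
$\gamma\le TH_q^{-1}(K/(NT))+o(1)$ and at most $n$ received symbols per user.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(ii) with $NT$ in place of $N$. A column of $\bE$ of
weight $w$ involves at most $w$ servers, and $\gamma$ is still normalized
by~$N$.
\end{proof}

\section{Conclusions}\label{sec:concl}
The achievability result of~\cite{KE} follows from two averages, one over a
small matrix and one over a shared shift. Since $\ker\bD$ has covering radius at
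most $(H_q^{-1}(R)+o(1))N$, the same lines reprove the asymptotic existence of
linear codes meeting the sphere-covering bound~\cite{CF}, here with sparse
parity checks. They do not give the $O(\log N)$ excess redundancy of~\cite{CF},
nor the statement about almost all codes in~\cite{Bli}. The cost bounds need
neither.

Two earlier arguments are especially close to ours. The kernel of $\bD_0$
consists of $m$ words from one coset of $\ker\bH$, followed by $k$ coordinates
that identify the coset. Apart from these coordinates, it is the extended direct
sum of~\cite{GS} with the whole space as the repeated code, and the averaging in
Lemma~\ref{lem:shift} is due to Graham and Sloane. For part (iii) we compare the
number of factorizations with the number of demands. Namboodiri, Peter, Malak
and Elia~\cite[Theorem~2]{NPME} use such a comparison in a model with per-server
constraints.

\appendices

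\section{Proof of the Converse Bounds in Theorem~\ref{thm:main}}\label{app:conv}
If $\bF=\bD\bE$ has distinct columns, then so does $\bE$. These columns have
weight at most $\gamma N$, so~\eqref{eq:volup} gives $L\le q^{NH_q(\gamma)}$.
Since $L\le q^K$, matrices with distinct columns exist. This proves (i), by the
sphere-covering count also used in~\cite{KE}.

Now suppose that each of the $q^{KL}$ demands has a scheme with costs at most
$\gamma$ and $\delta$. By~\eqref{eq:volup}, there are at most
$q^{KNH_q(\delta)}$ choices of $\bD$ and at most $q^{LNH_q(\gamma)}$ choices of
$\bE$. Hence $KL\le KNH_q(\delta)+LNH_q(\gamma)$, that is,
\begin{equation}\label{eq:count}
H_q(\gamma)\ge\frac KN-\frac KL\,H_q(\delta).
\end{equation}
Taking $\delta=1$ gives $H_q(\gamma^*)\ge K/N-K/L$. If $L/N\to\infty$, then
$\gamma^*\ge H_q^{-1}(K/N)-o(1)$ by continuity of $H_q^{-1}$. Together with
(ii), this proves (iii).\qed

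\section{Proof of the Achievable Bound in Theorem~\ref{thm:main}}\label{app:ach}
Set
\[
m=\Big\lfloor\frac Nn\Big\rfloor-1,\qquad
k=\Big\lceil\frac Km\Big\rceil,\qquad
\eta=\frac{k+2\log_q(n+1)}{n},\qquad
r=\big\lceil nH_q^{-1}(\eta)\big\rceil .
\]
We have $N-2n<mn\le N-n$ and $n/N\le1/n$. It follows that $k/n=K/N+O(1/n)$ and
$\eta=K/N+O(\log n/n)$. Both tend to $R\in(0,1)$. So for large $N$ we have
$2\le k\le n$, $\eta<1$ and $r/n\le1-1/q$. By~\eqref{eq:vollow},
\[
V_q(n,r)\ge\frac{q^{n\eta}}{n+1}=(n+1)q^k\ge kq^k .
\]

Take $\bH$ from Lemma~\ref{lem:avg} and form $\bD_0$ as in
Lemma~\ref{lem:shift}. It has $mk\ge K$ rows and $mn+k\le N$ columns, and each
row has at most $n-k+2\le n$ nonzero entries. Let $\bD$ consist of the first $K$
rows of $\bD_0$, followed by zero columns up to width $N$. Then
$\delta\le n/N$.

Given a column of $\bF$, pad it with zeros to length $mk$ and apply
Lemma~\ref{lem:shift}. The resulting $\bx$, padded with zeros to length $N$, is
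the corresponding column of $\bE$. Thus $\bD\bE=\bF$, and
\[
\gamma\le\frac{m(r+1)+k}{N}\le\frac{r+1}{n}+\frac nN
\le H_q^{-1}(\eta)+\frac3n .
\]
Finally, $H_q^{-1}$ is Lipschitz near $R$, because $H_q'$ is positive and
continuous on $(0,1-1/q)$. The right side is therefore
$H_q^{-1}(K/N)+O(\log n/n)$.\qed

\section{Auxiliary Proofs}\label{app:var}

\subsection{Proof of the Volume Estimates}
The cases $\rho=0$ and $\rho>1-1/q$ are trivial. Otherwise, draw $n$ independent
symbols, each zero with probability $1-\rho$ and uniform on the nonzero elements
with the remaining probability. A given word of weight $w$ has probability
$p(w)=(\rho/(q-1))^w(1-\rho)^{n-w}$. This is nonincreasing in $w$, and
$p(\rho n)=q^{-nH_q(\rho)}$. Hence $V_q(n,\rho n)\,p(\rho n)\le1$, which
is~\eqref{eq:volup}. If $r=\rho n$ is an integer, it is a mode of the binomial
distribution of the weight. Hence $V_q(n,r)\,p(r)\ge1/(n+1)$, which
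is~\eqref{eq:vollow}.\qed

\subsection{Proof of Proposition~\ref{prop:instance}}
Choose a demand $\bA\in\F^{K\times(N-K)}$ that maximizes the least computation
cost among its schemes with $\delta\le\delta_N$, where this cost is infinite if
there is no such scheme. Apply~\eqref{eq:count} with $N-K$ in place of $L$.
Since $K/(N-K)$ is bounded and $H_q(\delta_N)\to0$, this cost is at least
$H_q^{-1}(R)-o(1)$.

By~\eqref{eq:vollow}, $V_q(K,\varepsilon K)\ge q^{\lambda N}\ge L$ for large $N$.
We can therefore form $\bF$ with $L$ distinct columns by taking the different
columns of $\bA$ and adding vectors of weight at most $\varepsilon K$. Under
$\bD=[\bI_K,\bA]$, every column of $\bF$ has a preimage of weight at most
$\max\{1,\varepsilon K\}\le\varepsilon N$. So $\gamma^*(\bF)\le\varepsilon$. On
the other hand, selecting columns of $\bE$ turns any scheme for $\bF$ into a
scheme for $\bA$, with the same $\bD$ and no larger $\gamma$.\qed

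\begin{thebibliography}{99}
\bibitem{WSJC} K.~Wan, H.~Sun, M.~Ji, and G.~Caire, ``Distributed linearly
separable computation,'' arXiv:2007.00345, 2020.

\bibitem{KE} A.~Khalesi and P.~Elia, ``Multi-user linearly-separable distributed
computing,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~10, pp.~6314--6339,
2023. Numbering follows arXiv:2206.11119.

\bibitem{KEtess} A.~Khalesi and P.~Elia, ``Tessellated distributed computing,''
\emph{IEEE Trans. Inf. Theory}, vol.~71, no.~6, pp.~4754--4784, 2025.

\bibitem{NPME} K.~K.~K.~Namboodiri, E.~Peter, D.~Malak, and P.~Elia,
``Fundamental limits of multi-user distributed computing of linearly separable
functions,'' arXiv:2601.10603, 2026.

\bibitem{Bli} V.~M.~Blinovskii, ``Lower asymptotic bound on the number of linear
code words in a sphere of given radius in $F_q^n$,'' \emph{Probl. Peredachi
Inf.}, vol.~23, no.~2, pp.~50--53, 1987.

\bibitem{Coh} G.~Cohen, ``A nonconstructive upper bound on covering radius,''
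\emph{IEEE Trans. Inf. Theory}, vol.~29, no.~3, pp.~352--353, 1983.

\bibitem{CF} G.~Cohen and P.~Frankl, ``Good coverings of Hamming spaces with
spheres,'' \emph{Discrete Math.}, vol.~56, pp.~125--131, 1985.

\bibitem{PZ} A.~Potukuchi and Y.~Zhang, ``Improved efficiency for covering codes
matching the sphere-covering bound,'' arXiv:1902.07408, 2019.

\bibitem{LSW} H.~Li, C.~Shangguan, and H.~Wei, ``The optimal asymptotic rate of
generalized covering codes,'' arXiv:2608.24856, 2026.

\bibitem{ILL} R.~Impagliazzo, L.~A.~Levin, and M.~Luby, ``Pseudo-random
generation from one-way functions,'' in \emph{Proc. 21st ACM Symp. Theory of
Computing}, 1989, pp.~12--24.

\bibitem{GS} R.~L.~Graham and N.~J.~A.~Sloane, ``On the covering radius of
codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, no.~3, pp.~385--401, 1985.
\end{thebibliography}
\end{document}
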